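# NOISY TENSOR COMPLETION VIA CYCLIC SPECTRAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noisy tensor completion asks for a multi-way array to be estimated from a random subset of its entries, each corrupted by noise. For a $K$-way tensor of side $d$ with tubal rank at most $r$ in every orientation, Wang, Zhou, Jin and Zhao obtained a per-entry squared error of order $rd^{K-1}\log d/N$ from $N$ expected observations. We show that, in the same model and for every $K\ge4$, a non-iterative spectral estimator attains the order $(rd^{(K+1)/2}\sqrt{\log d}+r^{K-1}d)/N$. It needs no incoherence, no bound on the condition number and no knowledge of the ranks. A second estimator, not known to be efficiently computable, attains $r^{K-1}d\log^2d/N$ for every $K\ge3$. Both bounds extend to unequal dimensions and to average ranks. The term $r^{K-1}d$ is necessary for all estimators. Up to logarithms, the term $rd^{(K+1)/2}$ is necessary for low-degree polynomial estimators, in a slightly enlarged noise model that the upper bounds also cover.

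**Key words:** *tensor completion, tensor SVD, spectral method, minimax rate, low-degree polynomials*

**Mathematics Subject Classification:** *15A69, 62H12, 62C20, 60B20*

## 1 Introduction

Color videos, hyperspectral image sequences and many other measurements are arrays with three or more modes, and they are often recorded only in part and with noise. Their missing entries can be estimated when the array has few effective parameters, which is usually expressed through a rank. The tubal rank [6] is the largest rank of a slice after a Fourier transform along one mode. To avoid singling out a mode, Wang et al. [19] introduced tubal and average ranks in all $K$ orientations, together with a convex surrogate, the Orientation Invariant Tubal Nuclear Norm (OITNN).

Wang, Zhou, Jin and Zhao [20] analyzed OITNN-penalized least squares for noisy completion. For a tensor of side $d$ with tubal ranks at most $r$, their main theorem [20, Theorem 5.5] bounds the per-entry squared error by a multiple of
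$$(\sigma\vee a)^2\,\frac{r\,d^{K-1}\log d}{N}. \tag{1.1}$$
Here $\sigma$ is the noise level, $a$ bounds the entries and $N$ is the expected sample size. A single orientation already gives this order, a known limitation of sums of norms [10, 12]. The authors of [20] name sample size and computational cost as the two drawbacks of their method.

Related work on one orientation replaces the tubal rank by the multi-rank [16] or quantifies uncertainty [15], and logarithmic factors have been removed for matrices [7]. Squarer unfoldings [10, 13] can lower the exponent of $d$; Remark 5.5 compares them with our result. For low Tucker or CP rank, spectral methods based on debiased Gram matrices need only about $d^{K/2}$ samples [2, 9, 21]. Those guarantees do not cover the present model. For example, a tensor whose Fourier transform is diagonal has tubal rank one in every orientation and can have full Tucker rank.

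We keep the model of [20] and change the estimator. There are three contributions, summarized in Table 1.

1). We estimate one projection for each orientation and apply the $K$ projections in succession. Their biases add, while the noise that survives is controlled by an exact trace formula. For $K\ge4$ and cubical tensors, this improves (1.1) by a factor of order at least $\min\{d^{(K-3)/2},(d/r)^{K-2}\}$, at the cost of one iteration of the algorithm in [20].

2). For every $K\ge3$ and noise level at least comparable to $a$, we determine the minimax rate up to logarithms, for both tubal and average ranks.

3). We show that low-degree polynomial estimators cannot close the gap between these two results.

**Table 1:** Per-entry squared error multiplied by $N$, for $\sigma=a=1$, up to logarithms.

| | All tubal ranks $\le r$ | All average ranks $\le r$ |
|---|---|---|
| OITNN [20] | $rd^{K-1}$ | not stated |
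| Spectral estimator (Theorem 5.4) | $rd^{(K+1)/2}+r^{K-1}d$ | $rd^{(K+1)/2}+(rd)^{K/2}$ |
| Minimax rate (Theorems 5.7, 6.1) | $r^{K-1}d$ | $rd^2+(rd)^{K/2}$ |

Sec. 2 fixes notation, Sec. 3 states the model and the estimators, and Sec. 4 gives the algorithm. Upper bounds are in Sec. 5 and lower bounds in Sec. 6. Sec. 7 discusses limitations. The appendices contain the proofs.

## 2 Notations and Preliminaries

**Notations.** Tensors have size $d_1\times\cdots\times d_K$, with $K\ge3$ and all $d_k\ge2$. Mode numbers are read modulo $K$. Put
$$D=\prod_kd_k,\qquad d_{\setminus k}=\frac{D}{d_kd_{k+1}},\qquad \ell=\log D .$$
Entries are written $\mathcal T_\alpha$, where $\alpha=(i_1,\dots,i_K)$. For matrices and linear operators, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm and $^{\mathsf H}$ denotes the adjoint. The operator of entrywise multiplication by $\mathcal T$ is $\operatorname{diag}(\mathcal T)$. Positive constants $c,C,C_0,\dots$ depend only on $K$ and on the parameter $\varrho$ of Assumption 3.2.

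### 2.1 Orientation Invariant Ranks

The mode-$k$ 3D-unfolding $\mathcal T_{[k]}$ [19] has size $d_k\times d_{\setminus k}\times d_{k+1}$. Its first mode is mode $k$ of $\mathcal T$, its third is mode $k+1$, and its second merges the rest. Apply the unitary Discrete Fourier Transform (DFT) along the third mode, and denote the resulting frontal slices by $\mathbf T_{k,\omega}$, $\omega\in[d_{k+1}]$. The *tubal rank* and the *average rank* in orientation $k$ are the maximum and the mean over $\omega$ of $\operatorname{rank}\mathbf T_{k,\omega}$.

**Definition 2.1** (Rank class). A pair $(\mathbf r,\bar{\mathbf r})$ is *admissible* if, for every $k$, we have $1\le\bar r_k\le r_k\le d_k\wedge d_{\setminus k}$ and both $r_k$ and $R_k:=\bar r_kd_{k+1}$ are integers. The class $\mathbb L(\mathbf r,\bar{\mathbf r})$ consists of the real tensors with $\|\mathcal L\|_\infty\le a$ that have tubal rank at most $r_k$ and average rank at most $\bar r_k$ in each orientation $k$. We set
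$$\Phi=\min\Big\{\prod_k\sqrt{R_k},\ \ \min_kR_k\prod_{l\ne k,k+1}r_l\Big\}. \tag{2.1}$$

The setting of [20] is $\bar{\mathbf r}=\mathbf r$. Taking $r_k=d_k\wedge d_{\setminus k}$ constrains the average ranks alone.

### 2.2 Cyclic Filters

**Definition 2.2** (Cyclic filter). Let $\boldsymbol\Pi_{k,\omega}$ be orthogonal projectors on $\mathbb C^{d_k}$. Let $\mathfrak P_k$ be the orthogonal projection on complex tensors that replaces each $\mathbf T_{k,\omega}$ by $\boldsymbol\Pi_{k,\omega}\mathbf T_{k,\omega}$. The associated *cyclic filter* is
$$\mathfrak A=\mathfrak P_1\mathfrak P_2\cdots\mathfrak P_K .$$
We write $\mathfrak A\in\mathbb A(\mathbf r,\bar{\mathbf r})$ if $\max_\omega\operatorname{rank}\boldsymbol\Pi_{k,\omega}\le r_k$ and $\sum_\omega\operatorname{rank}\boldsymbol\Pi_{k,\omega}\le R_k$ for all $k$.

The factors need not commute, but $\|\mathfrak A\|\le1$ always holds.

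## 3 Noisy Tensor Completion via Cyclic Filters

### 3.1 The Observation Model

As in [20], we observe $\mathcal B$ and $\mathcal Y=\mathcal B\odot(\mathcal L^*+\sigma\mathcal E)$, where $\odot$ is the entrywise product. The numbers $\sigma$ and $a$ are known, and we put $b=\sigma\vee a$.

**Assumption 3.1** (Uniform sampling). The entries of $\mathcal B$ are independent Bernoulli variables with mean $p\in(0,1]$, independent of $\mathcal E$. We write $N=pD$.

**Assumption 3.2** (Sub-exponential noise). The $\mathcal E_\alpha$ are independent and centered, with $\mathbb E\exp(|\mathcal E_\alpha|/\varrho)\le2$ and
$$|\mathbb E\mathcal E_\alpha^2-1|\le p^{-1}\min_k\sqrt{d_k/d_{\setminus k}}. \tag{3.1}$$

**Remark 3.1.** In [20] the variances equal one exactly, so (3.1) is weaker. The tolerance allows the examples of Theorem 6.2 to satisfy the hypotheses of our upper bounds.

### 3.2 The Proposed Estimators

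The filter built from the column spaces of the slices $\mathbf L^*_{k,\omega}$ fixes $\mathcal L^*$. Our main estimator learns such a filter $\hat{\mathfrak A}$ from one subsample and applies it to a rescaled second subsample $\mathcal X''$:
$$\hat{\mathcal L}=\operatorname{clip}_{[-a,a]}\big(\operatorname{Re}\hat{\mathfrak A}\mathcal X''\big). \tag{3.2}$$

To find the statistical limit, we also use a rank-penalized estimator. Let $d_{\max}=\max_kd_k$, $r_{\max}=\max_kr_k$ and
$$\Psi(\mathbf r,\bar{\mathbf r})=\min\Big\{\ell\Big(\Phi+\sum_kR_kd_k\Big),\ \ \ell^2d_{\max}r_{\max}^{K-1}\Big\}.$$
Define $\check{\mathcal L}$ by minimizing
$$\|\mathcal B\odot(\mathcal Y-\mathcal L)\|_{\rm F}^2+C_0b^2\Psi(\mathbf r,\bar{\mathbf r}) \tag{3.3}$$
jointly over admissible pairs and $\mathcal L\in\mathbb L(\mathbf r,\bar{\mathbf r})$. Here and in Sec. 4, $C_0$ is a fixed, sufficiently large constant.

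Sections 4, 5 and 6 treat three questions in turn.

**Q1:** *How is the filter learned?*

**Q2:** *How accurate are the two estimators?*

**Q3:** *Can other estimators do better?*

## 4 Spectral Algorithm

The scheme of splitting the sample, thresholding a debiased Gram matrix and projecting is due to Montanari and Sun [9]. Here it is applied to every Fourier slice of every orientation. Put
$$\Theta_k=\sqrt{d_kd_{\setminus k}\,\ell}+d_k\ell^3+\frac{\ell^6}{p\,d_{k+1}},\qquad \theta_k=\frac{C_0b^2\Theta_k}{p}. \tag{4.1}$$

**Algorithm 1** (Cyclic spectral projections)

1. Let $p_0=1-\sqrt{1-p}\in[p/2,p]$. Independently assign each observed entry to both subsamples, to the first only, or to the second only, with probabilities $p_0^2/p$, $p_0(1-p_0)/p$ and $p_0(1-p_0)/p$. The resulting masks $\mathcal B',\mathcal B''$ are independent Bernoulli$(p_0)$ tensors.
2. Set $\mathcal X=\mathcal B'\odot\mathcal Y/p_0$ and $\mathcal X''=\mathcal B''\odot\mathcal Y/p_0$.
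3. For all $k,\omega$, form $\hat{\mathbf G}_{k,\omega}=\mathbf X_{k,\omega}\mathbf X_{k,\omega}^{\mathsf H}-\mathbf N_k$, where $\mathbf N_k$ is diagonal with
$$(\mathbf N_k)_{ii}=\frac1{d_{k+1}}\sum_{j,t}\Big((1-p_0)(\mathcal X_{[k]})_{ijt}^2+\sigma^2\Big).$$
4. Let $\hat{\boldsymbol\Pi}_{k,\omega}$ project onto the eigenvectors of $\hat{\mathbf G}_{k,\omega}$ with eigenvalues greater than $\theta_k$.
5. Return (3.2), using the filter $\hat{\mathfrak A}$ of these projectors.

**Complexity analysis:** The transforms, Gram matrices and eigendecompositions cost
$$O\Big(KD\log D+\sum_k(Dd_k+d_{k+1}d_k^3)\Big).$$
If $d_k\le d_{\setminus k}$ for all $k$, as for cubical tensors, this is the order of one ADMM iteration in [20].

## 5 Statistical Performance of the Proposed Estimators

Throughout this section, Assumptions 3.1 and 3.2 hold and $\mathcal L^*\in\mathbb L(\mathbf r,\bar{\mathbf r})$ for an admissible pair. The first lemma explains why the orientations reinforce one another.

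**Lemma 5.1** (Trace formula). *Let $\mathfrak A\in\mathbb A(\mathbf r,\bar{\mathbf r})$, and let $\mathbf F_k$ be the unitary DFT matrix of order $d_k$. Define the $d_k\times d_{k+1}$ matrix $\boldsymbol\Lambda_k$ by $\boldsymbol\Lambda_k(i,\omega)=(\mathbf F_k\boldsymbol\Pi_{k,\omega}\mathbf F_k^{\mathsf H})_{ii}$. Then*
$$\|\mathfrak A\|_{\rm F}^2=\operatorname{tr}(\boldsymbol\Lambda_1\boldsymbol\Lambda_2\cdots\boldsymbol\Lambda_K)\le\Phi .$$

**Lemma 5.2** (Bias of the learned filter). *With probability at least $1-D^{-2}$, we have $\hat{\mathfrak A}\in\mathbb A(\mathbf r,\bar{\mathbf r})$ and*
$$\|\hat{\mathfrak A}\mathcal L^*-\mathcal L^*\|_{\rm F}^2\le4K\sum_kR_k\theta_k .$$

The two subsamples share their noise, so the effect of $\mathcal E$ must be bounded for all filters at once.

**Lemma 5.3** (Uniform noise bound). *With probability at least $1-2D^{-2}$, we have $\|\mathcal E\|_\infty\le C\ell$ and, for all $\mathfrak A\in\mathbb A(\mathbf r,\bar{\mathbf r})$,*
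$$\|\mathfrak A\mathcal E\|_{\rm F}^2+\|\mathfrak A\operatorname{diag}(\mathcal E)\|_{\rm F}^2\le C\Big(\Phi+\ell^3\sum_kR_kd_k\Big).$$

These lemmas are proved in Appendix A.1. They lead to the main result, proved in Appendix A.2.

**Theorem 5.4.** *For every $K\ge3$ and $p\in(0,1]$, the output of Algorithm 1 satisfies*
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le\frac{C(\sigma\vee a)^2}{N}\Big(\Phi+\sum_{k=1}^K\bar r_k\,d_{k+1}\,\Theta_k\Big) \tag{5.1}$$
*with probability at least $1-1/D$.*

Consider the cubical case $d_k=d$, $r_k=r$, $\bar r_k=\bar r$, with $K\ge4$. If $p\ge d^{-(K-1)/2}$, then $\Theta_k\le Cd^{(K-1)/2}\sqrt{\log d}$, and therefore
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le\frac{C(\sigma\vee a)^2}{N}\Big(\bar r\,d^{(K+1)/2}\sqrt{\log d}+\min\big\{\bar r\,r^{K-2}d,\ (\bar rd)^{K/2}\big\}\Big). \tag{5.2}$$
For smaller $p$, (5.2) follows from the trivial bound $4a^2$. For four-way tensors, the factor $rd^3\log d$ in (1.1) thus becomes $rd^{5/2}\sqrt{\log d}+r^3d$.

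**Remark 5.5** (Comparisons). For unequal dimensions and any choice of weights, the per-entry bound of [20] is at least $cb^2N^{-1}\sum_kr_kd_{k+1}(d_k\vee d_{\setminus k})$. It assumes $p\ge\max_k(d_k\wedge d_{\setminus k})^{-1}$. Under this assumption $\Theta_k\le3\ell^6(d_k\vee d_{\setminus k})$, and $\Phi\le R_kd_{\setminus k}$ always holds. So (5.1) is never worse by more than logarithmic factors.

One could instead use a squarer unfolding, in the spirit of [10, 13], with $1\le j\le(K-1)/2$ consecutive modes as rows. Applying the rank hypotheses one mode after another bounds its tubal rank by $r^j$, which leads to the factor $r^jd^{K-j}$. This is at least $\max\{rd^{(K+1)/2},r^{K-1}d\}$, and for $K=4$ it gives no gain over (1.1).

We now turn to the estimator (3.3). The next two results are proved in Appendix A.3.

**Lemma 5.6** (Metric entropy). *The class $\mathbb L(\mathbf r,\bar{\mathbf r})$ contains an $(a/D)$-net in the Frobenius norm with at most $\exp(C\Psi(\mathbf r,\bar{\mathbf r}))$ elements.*

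**Theorem 5.7.** *For every $K\ge3$ and $p\in(0,1]$, with probability at least $1-1/D$,*
$$\frac{\|\check{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le\frac{C(\sigma\vee a)^2\,\Psi(\mathbf r,\bar{\mathbf r})}{N}.$$

In particular, for bounded tubal ranks and $\sigma=O(a)$, a sample of size $O(d\log^2d)$ gives a small per-entry error at every fixed order $K$.

## 6 Optimality of the Error Bounds

In this section all $d_k=d$, and $r$ is an integer with $2\le r\le d$. Let $\mathbb L_{\rm t}$ be the class of tensors bounded by $a$ with all tubal ranks at most $r$. Define $\mathbb L_{\rm a}$ in the same way with average ranks. Put
$$s_{\rm t}=r^{K-1}d,\qquad s_{\rm a}=rd^2+(rd)^{K/2}.$$

**Theorem 6.1** (All estimators). *Let the noise be standard Gaussian, and let $(\mathbb L,s)$ be $(\mathbb L_{\rm t},s_{\rm t})$ or $(\mathbb L_{\rm a},s_{\rm a})$. Every estimator $\mathcal F$ satisfies*
$$\sup_{\mathcal L^*\in\mathbb L}\ \mathbb P\Big[\frac{\|\mathcal F-\mathcal L^*\|_{\rm F}^2}{D}\ge c\min\Big\{\frac{\sigma^2s}{N},\frac{a^2}{\ell}\Big\}\Big]\ge\frac18 .$$

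Suppose that $\sigma\ge ca$ and $\sigma^2s/N\le a^2/\ell$. Then Theorem 5.7 is optimal within a factor $\ell^2$ on $\mathbb L_{\rm t}$ and within a factor $\ell$ on $\mathbb L_{\rm a}$. For $K\ge4$, Algorithm 1 is optimal within a constant factor on $\mathbb L_{\rm t}$ if $r^{K-2}\ge d^{(K-1)/2}\sqrt{\log d}$, and on $\mathbb L_{\rm a}$ if $r^{K-2}\ge d\log d$.

For smaller ranks the first term of (5.2) dominates. We examine it in the framework of Schramm and Wein [14]. An estimator has *degree $t$* if its entries are polynomials of degree at most $t$ in $\mathcal Y$, with coefficients that may depend arbitrarily on $\mathcal B$.

**Theorem 6.2** (Low-degree estimators). *Let $a=\sigma=1$, $p\in(0,1]$ and $1\le t\le d$. Given $\mathcal L^*$, let the values $\mathcal L^*_\alpha+\mathcal E_\alpha$ be independent signs with means $\mathcal L^*_\alpha$. There is a prior on $\mathbb L_{\rm t}$ such that Assumption 3.2 holds with $\varrho=3$ on its support, and every estimator $\mathcal F$ of degree $t$ satisfies*
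$$\frac{\mathbb E\|\mathcal F-\mathcal L^*\|_{\rm F}^2}{D}\ge\frac{c}{(t\ell)^{2K+4}}\min\Big\{1,\frac{r\,d^{(K+1)/2}}{N}\Big\}.$$

Both theorems are proved in Appendix B.

## 7 Conclusion and Discussion

Low rank in all orientations is a much stronger constraint than a sum of norms can exploit. For $K\ge4$, composing spectral projections lowers both the sample size and the computational cost of [20]. The results have the following limitations.

1) For $K=3$, only the estimator (3.3) improves the exponent of $d$. Theorem 6.2 suggests that efficient estimators cannot do so.

2) Theorem 6.2 concerns polynomial estimators and sign observations. It does not prove hardness for all efficient algorithms, or for Gaussian noise.

3) Logarithmic gaps remain in general, and the optimal rate for $\sigma\ll a$ is not determined here.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009) 3–15.

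[2] C. Cai, G. Li, Y. Chi, H. V. Poor, and Y. Chen, Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees, *Ann. Statist.* 49 (2021) 944–967.

[3] R. Y. Chen, A. Gittens, and J. A. Tropp, The masked sample covariance estimator: an analysis using matrix concentration inequalities, *Inf. Inference* 1 (2012) 2–20.

[4] K. Clarkson and P. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* 4 (1989) 387–421.

[5] E. Friedgut, Hypergraphs, entropy, and inequalities, *Amer. Math. Monthly* 111 (2004) 749–760.

[6] M. Kilmer, K. Braman, N. Hao, and R. Hoover, Third-order tensors as operators on matrices: a theoretical and computational framework with applications in imaging, *SIAM J. Matrix Anal. Appl.* 34 (2013) 148–172.

[7] D. Liu and H. Weng, Sharp bounds for multiple models in matrix completion, arXiv:2411.13199.

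[8] Y. Luo and C. Gao, Computational lower bounds for graphon estimation via low-degree polynomials, arXiv:2308.15728.

[9] A. Montanari and N. Sun, Spectral algorithms for tensor completion, *Comm. Pure Appl. Math.* 71 (2018) 2381–2425.

[10] C. Mu, B. Huang, J. Wright, and D. Goldfarb, Square deal: lower bounds and improved relaxations for tensor recovery, in *ICML*, 2014, pp. 73–81.

[11] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[12] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, *IEEE Trans. Inform. Theory* 61 (2015) 2886–2908.

[13] Y. Qiu, G. Zhou, A. Wang, Q. Zhao, and S. Xie, Balanced unfolding induced tensor nuclear norms for high-order tensor completion, *IEEE Trans. Neural Netw. Learn. Syst.* (2024).

[14] T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* 50 (2022) 1833–1858.

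[15] J. Shang, J. Li, and Y. Chen, Uncertainty quantification for noisy low-tubal-rank tensor completion, arXiv:2604.10353.

[16] G.-J. Song, M. K. Ng, and X. Zhang, Tensor completion by multi-rank via unitary transformation, *Appl. Comput. Harmon. Anal.* 65 (2023) 348–373.

[17] N. Ta-Shma, A simple proof of the isolation lemma, *Electronic Colloquium on Computational Complexity*, 2015.

[18] M. Talagrand, A new look at independence, *Ann. Probab.* 24 (1996) 1–34.

[19] A. Wang, C. Li, Z. Jin, and Q. Zhao, Robust tensor decomposition via orientation invariant tubal nuclear norms, in *AAAI*, 2020, pp. 6102–6109.

[20] A. Wang, G. Zhou, Z. Jin, and Q. Zhao, Noisy tensor completion via orientation invariant tubal nuclear norm, *Pac. J. Optim.* 19 (2023).

[21] D. Xia, M. Yuan, and C.-H. Zhang, Statistically optimal and computationally efficient low rank tensor completion from noisy entries, *Ann. Statist.* 49 (2021) 76–99.

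[22] Y. Zhang and J. Kileel, Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116.

## A Proofs of the Results in Sec. 5

By scaling, we take $b=1$. Write $\mathcal T=\mathcal L^*+\sigma\mathcal E$ and $\|\mathbf S\|_{L^u}=(\mathbb E\|\mathbf S\|^u)^{1/u}$. We use three standard tools.

**Matrix moments.** Let $\mathbf S_j$ be at most $D$ independent centered complex matrices with dimensions at most $D$. Put $v=\|\sum_j\mathbb E\mathbf S_j\mathbf S_j^{\mathsf H}\|\vee\|\sum_j\mathbb E\mathbf S_j^{\mathsf H}\mathbf S_j\|$. For $u\ge\ell$,
$$\Big\|\sum_j\mathbf S_j\Big\|_{L^u}\le C\big(\sqrt{uv}+u\max_j\|\mathbf S_j\|_{L^u}\big). \tag{A.1}$$
This is [3, Theorem A.1] after symmetrization and dilation, using $D^{1/u}\le e$ to move the maximum outside the moment.

**Convex concentration** [18]. If $f$ is a convex $\lambda$-Lipschitz function of independent variables in $[-1,1]$, then
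$$\mathbb P\big[f>\mathbb Ef+C\lambda\sqrt x\big]\le e^{-x}\qquad(x\ge1). \tag{A.2}$$

**A net of filters.** The set $\mathbb A(\mathbf r,\bar{\mathbf r})$ contains a $D^{-6}$-net $\mathbb A_0$ in the spectral norm with
$$\log|\mathbb A_0|\le C\ell\sum_kR_kd_k. \tag{A.3}$$
Indeed, in orientation $k$ there are at most $2^{R_k+d_{k+1}}\le4^{R_k}$ lists of ranks. A projector of rank $\rho$ is $\mathbf U\mathbf U^{\mathsf H}$ with $\mathbf U$ in the spectral unit ball of $\mathbb C^{d_k\times\rho}$. By the volume bound, these projectors have a $\delta$-net of size $(C/\delta)^{2d_k\rho}$. Take $\delta=D^{-6}/K$.

### A.1 Proofs for Lemma 5.1 to Lemma 5.3

*Proof of Lemma 5.1.* Apply the unitary DFT along every mode, and put $\mathbf P_{k,\omega}=\mathbf F_k\boldsymbol\Pi_{k,\omega}\mathbf F_k^{\mathsf H}$. In these coordinates, $\mathfrak P_k$ changes only index $k$, using the matrix selected by index $k+1$. Each index is changed once, in the order $K,K-1,\dots,1$. The matrix entry of $\mathfrak A$ from input $x$ to output $y$ is therefore the single product
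$$\mathbf P_{K,x_1}(y_K,x_K)\prod_{k<K}\mathbf P_{k,y_{k+1}}(y_k,x_k).$$
The squared norm of a row or column of an orthogonal projector equals the corresponding diagonal entry. Summing the squared moduli over $x_2,\dots,x_K$ and $y_1$ thus leaves
$$\boldsymbol\Lambda_1(x_1,y_2)\boldsymbol\Lambda_2(y_2,y_3)\cdots\boldsymbol\Lambda_K(y_K,x_1).$$
The sum over the remaining indices is the trace.

The entries of $\boldsymbol\Lambda_k$ lie in $[0,1]$, its column sums are at most $r_k$, and its total sum is at most $R_k$. Hence the trace is at most $\prod_k\|\boldsymbol\Lambda_k\|_{\rm F}\le\prod_k\sqrt{R_k}$, which is the usual weighted count of cycles (cf. [5]). Alternatively, in $\sum\prod_l\boldsymbol\Lambda_l(i_l,i_{l+1})$, bound the factor $l=k+1$ by one. Sum over $i_{k+2},i_{k+3},\dots,i_{k-1}$ in this order, and then over $(i_k,i_{k+1})$. This gives $R_k\prod_{l\ne k,k+1}r_l$. $\square$

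*Proof of Lemma 5.2.* Fix $k$ and $\omega$. Abbreviate $n=d_k$, $m=d_{\setminus k}$, $q=d_{k+1}$, $\mathbf M=\mathbf L^*_{k,\omega}$ and $\mathbf G=\mathbf M\mathbf M^{\mathsf H}$, and index entries by $(i,j,t)\in[n]\times[m]\times[q]$. The entries of $\mathcal Z=\mathcal X-\mathcal L^*$ are independent and centered, with $\mathbb E\mathcal Z_{ijt}^2\le C/p$ and $\|\mathcal Z_{ijt}\|_{L^u}\le Cu/p$.

The columns of $\mathbf Z=\mathbf Z_{k,\omega}$ are the independent vectors
$$\mathbf z_j=q^{-1/2}\sum_{i,t}\zeta_t\mathcal Z_{ijt}\mathbf e_i,\qquad|\zeta_t|=1.$$
They satisfy $\mathbb E\mathbf z_j\mathbf z_j^{\mathsf H}\preceq(C/p)\mathbf I$. By (A.1),
$$\|\mathbf z_j\|_{L^{2\ell}}^2\le C\gamma,\qquad\gamma:=\frac{n\ell}{p}+\frac{\ell^4}{p^2q}.$$
Note that $\ell^2\gamma\le\Theta_k/p$. We decompose
$$\hat{\mathbf G}_{k,\omega}-\mathbf G=(\mathbf M\mathbf Z^{\mathsf H}+\mathbf Z\mathbf M^{\mathsf H})+\sum_j\mathbf S_j+\boldsymbol\Xi,$$
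where
$$\mathbf S_j=\mathbf z_j\mathbf z_j^{\mathsf H}-\frac1q\sum_{i,t}\mathcal Z_{ijt}^2\mathbf e_i\mathbf e_i^\top,\qquad \boldsymbol\Xi=\frac1q\sum_{i,j,t}\xi_{ijt}\mathbf e_i\mathbf e_i^\top,$$
and $\xi=\mathcal Z^2-(1-p_0)\mathcal X^2-\sigma^2$ entrywise.

*The cross term.* Let $\mathbf V$ have orthonormal columns spanning the range of $\mathbf M^{\mathsf H}$, and let $\mathbf v_j$ be its rows. Then $\mathbf Z\mathbf V=\sum_j\mathbf z_j\mathbf v_j$, with $\|\mathbf v_j\|\le1$, $\sum_j\|\mathbf v_j\|^2\le n$ and $\sum_j\mathbf v_j^{\mathsf H}\mathbf v_j=\mathbf I$. So $v\le Cn/p$ in (A.1), and
$$\|\mathbf Z\mathbf V\|_{L^\ell}^2\le C\ell^2\gamma\le C\Theta_k/p .$$
Since $\mathbf M=\mathbf M\mathbf V\mathbf V^{\mathsf H}$, every unit vector $\mathbf x$ satisfies
$$2|\mathbf x^{\mathsf H}\mathbf M\mathbf Z^{\mathsf H}\mathbf x|\le2\|\mathbf M^{\mathsf H}\mathbf x\|\,\|\mathbf Z\mathbf V\|\le\tfrac12\mathbf x^{\mathsf H}\mathbf G\mathbf x+2\|\mathbf Z\mathbf V\|^2 .$$

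*The quadratic term.* We have
$$\mathbf S_j=\frac1q\sum_{(i,t)\ne(i',t')}\zeta_t\bar\zeta_{t'}\mathcal Z_{ijt}\mathcal Z_{i'jt'}\mathbf e_i\mathbf e_{i'}^\top ,$$
which is Hermitian and centered. A term of $\mathbb E\mathbf S_j^2$ vanishes unless its two factors use the same unordered pair $\{(i,t),(i',t')\}$. Hence $\mathbb E\mathbf S_j^2$ is diagonal with entries at most $Cn/p^2$. By Parseval's identity, $q^{-1}\sum_{i,t}\mathcal Z_{ijt}^2$ is the average of $\|\mathbf z_j\|^2$ over all frequencies, so $\|\mathbf S_j\|_{L^\ell}\le C\gamma$. Now (A.1) gives
$$\Big\|\sum_j\mathbf S_j\Big\|_{L^\ell}\le C\Big(\frac{\sqrt{nm\ell}}{p}+\ell\gamma\Big)\le\frac{C\Theta_k}{p}.$$

*The diagonal term.* Entrywise,
$$\xi=p_0^{-1}\mathcal B'(\mathcal T^2-2\mathcal L^*\mathcal T)+(\mathcal L^*)^2-\sigma^2 .$$
Thus $\mathbb E\xi=\sigma^2(\mathbb E\mathcal E^2-1)$, $\operatorname{var}\xi\le C/p$ and $\|\xi\|_{L^\ell}\le C\ell^2/p$. By (3.1) and (A.1),
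$$\|\boldsymbol\Xi\|_{L^\ell}\le\frac{\sqrt{nm}}p+C\sqrt{\frac{m\ell}{pq}}+\frac{C\ell^3}{pq}\le\frac{C\Theta_k}p .$$

*Conclusion.* By Markov's inequality, a random variable exceeds $e^4$ times its $L^\ell$ norm with probability at most $D^{-4}$. There are $\sum_kd_k\le D$ pairs $(k,\omega)$ and three bounds for each. So for $C_0$ large, with probability at least $1-D^{-2}$, all pairs satisfy
$$\tfrac12\mathbf G-\theta_k\mathbf I\preceq\hat{\mathbf G}_{k,\omega}\preceq\tfrac32\mathbf G+\theta_k\mathbf I .$$
The upper inequality, restricted to $\ker\mathbf G$, gives $\operatorname{rank}\hat{\boldsymbol\Pi}_{k,\omega}\le\operatorname{rank}\mathbf M$. Hence $\hat{\mathfrak A}\in\mathbb A(\mathbf r,\bar{\mathbf r})$.

The lower inequality, restricted to $\ker\hat{\boldsymbol\Pi}_{k,\omega}$, gives $\|(\mathbf I-\hat{\boldsymbol\Pi}_{k,\omega})\mathbf M\|^2\le4\theta_k$. Multiplying by $\operatorname{rank}\mathbf M$ and summing over $\omega$ yields $\|(I-\hat{\mathfrak P}_k)\mathcal L^*\|_{\rm F}^2\le4R_k\theta_k$. Finally, apply the Cauchy–Schwarz inequality to
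$$I-\hat{\mathfrak A}=\sum_k\hat{\mathfrak P}_1\cdots\hat{\mathfrak P}_{k-1}(I-\hat{\mathfrak P}_k).\qquad\square$$

*Proof of Lemma 5.3.* For a fixed filter, $f_{\mathfrak A}(\mathcal E)=\|\mathfrak A\mathcal E\|_{\rm F}+\|\mathfrak A\operatorname{diag}(\mathcal E)\|_{\rm F}$ is convex and 2-Lipschitz. By Lemma 5.1, each summand has second moment at most $C\|\mathfrak A\|_{\rm F}^2\le C\Phi$.

Obtain $\mathcal E'$ from $\mathcal E$ by setting to zero the entries of modulus greater than $C_1\ell$. For $C_1$ large, $\mathbb P[\mathcal E'\ne\mathcal E]\le D^{-2}$. The Cauchy–Schwarz inequality then gives $\mathbb E\|\mathcal E-\mathcal E'\|_{\rm F}\le C$, so $\mathbb Ef_{\mathfrak A}(\mathcal E')\le C\sqrt\Phi$.

Apply (A.2) to $\mathcal E'/(C_1\ell)$ with $x=\log|\mathbb A_0|+2\ell$. By (A.3), with probability at least $1-D^{-2}$,
$$\max_{\mathfrak A\in\mathbb A_0}f_{\mathfrak A}(\mathcal E')\le C\sqrt\Phi+C\ell\Big(\ell\sum_kR_kd_k\Big)^{1/2}.$$
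Passing from the net to an arbitrary filter adds at most $2D^{-6}\|\mathcal E'\|_{\rm F}\le C$. $\square$

### A.2 Proof for Theorem 5.4

Taking real parts and clipping do not increase the error, so it suffices to bound
$$\hat{\mathfrak A}\mathcal X''-\mathcal L^*=(\hat{\mathfrak A}-I)\mathcal L^*+\sigma\hat{\mathfrak A}\mathcal E+\hat{\mathfrak A}\big((\mathcal B''/p_0-\mathbf 1)\odot\mathcal T\big).$$
Condition on a value of $(\mathcal B',\mathcal E)$ for which the conclusions of Lemmas 5.2 and 5.3 hold. The squared norms of the first two terms are then at most $C(\Phi+\sum_kR_k\Theta_k)/p$.

Let $f(\mathcal B'')$ be the norm of the third term. The mask $\mathcal B''$ is independent of $(\mathcal B',\mathcal E)$, so Lemmas 5.1 and 5.3 give
$$\mathbb Ef^2\le p_0^{-1}\|\hat{\mathfrak A}\operatorname{diag}(\mathcal T)\|_{\rm F}^2\le\frac Cp\Big(\Phi+\ell^3\sum_kR_kd_k\Big).$$
The function $f$ is convex, with Lipschitz constant at most $\|\mathcal T\|_\infty/p_0\le C\ell/p$. By (A.2), $f^2\le2\mathbb Ef^2+C\ell^3/p^2$ with probability at least $1-D^{-2}$. Since $R_1\ge d_2$, we have $\ell^3/p^2\le R_1\Theta_1/p$. The total failure probability is at most $4D^{-2}\le1/D$. $\square$

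### A.3 Proofs for Lemma 5.6 and Theorem 5.7

*Proof of Lemma 5.6.* Rescale so that $a=1$. We prove the two bounds in the definition of $\Psi$ separately.

**First bound.** Each $\mathcal L$ in the class is fixed by the filter of its own column projectors. Hence some $\mathfrak A\in\mathbb A_0$ satisfies $\|\mathfrak A\mathcal L\|_{\rm F}\ge(1-D^{-6})\|\mathcal L\|_{\rm F}$. Let $V$ be spanned by the right singular vectors of $\mathfrak A$ with singular values at least $1/2$. Lemma 5.1 gives $\dim_{\mathbb C}V\le4\Phi$. Since $\|\mathfrak A\|\le1$,
$$\tfrac34\operatorname{dist}(\mathcal L,V)^2\le\|\mathcal L\|_{\rm F}^2-\|\mathfrak A\mathcal L\|_{\rm F}^2\le2D^{-5},$$
so $\operatorname{dist}(\mathcal L,V)\le D^{-2}$.

Cover the ball of radius $\sqrt D$ in each such $V$ by $\exp(C\Phi\ell)$ balls of radius $D^{-2}$. The balls of radius $2D^{-2}$ with the same centers cover the class. Moving the centers into the class gives a net of radius $4D^{-2}\le1/D$. By (A.3), its logarithmic size is at most $C\ell(\Phi+\sum_kR_kd_k)$.

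**Second bound.** Put $d=d_{\max}$, $r=r_{\max}$ and $s=dr^{K-1}$. We show that a tensor in the class can be rebuilt from $O(s)$ Fourier coefficients in $O(\ell)$ rounds of rational operations.

Work with the unitary DFT $\mathcal W$ of $\mathcal L$ along all modes. A *slice* of orientation $k$ is the matrix obtained by fixing $i_{k+1}$, with rows indexed by $i_k$ and columns by the other $K-2$ indices. Each slice has rank at most $r$. Its rows and columns are called *lines*.

*Step 1: Priorities.* Assign a nonnegative integer $h(k,i)$ to every $k$ and $i\in[d_k]$. The *priority* of a row, a column or an entry is the sum of $h$ over its $1$, $K-2$ or $K$ indices, respectively. We use the following terms.

- A line is *new* if it is outside the span of the parallel lines of its slice that have strictly higher priority.
- A line is *essential* if it is outside the span of the other parallel lines of its slice that have at least its priority.
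- An entry is *free* if, in each of its $K$ slices, its row or its column is new. It is *essential* if the same holds with "essential" in place of "new".

The essential rows of a slice are linearly independent: in a linear relation among them, a row of lowest priority would contradict the definition. So a slice has at most $r$ essential rows and, likewise, at most $r$ essential columns.

We claim that there are at most $2^Ks$ essential entries. Classify them by the set $J$ of orientations in which their column is essential.

If $J\subseteq\{k\}$ for some $k$, choose $i_k$ in at most $d$ ways. The row conditions then leave at most $r$ choices for each of $i_{k-1},i_{k-2},\dots,i_{k+1}$ in turn. This gives at most $s$ entries.

If $|J|\ge2$, then, as $K\ge3$, there are distinct $k,l\in J$ with $l+1\ne k$. Choose $i_{k+1}$ and an essential column of its slice. This fixes every index except $i_k$, and in particular fixes $i_{l+1}$. An essential column in orientation $l$ then fixes $i_k$. This gives at most $dr^2\le s$ entries, and the claim follows.

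*Step 2: A priority with few free entries.* This step borrows from random sampling arguments [4] and from the shifting proof of the isolation lemma [17]. Draw the $h(k,i)$ independently, with $\mathbb P[h(k,i)=j]=2^{-j-1}$ for $j\ge0$. For an entry $\alpha$, obtain $h^\alpha$ by adding one to $h$ at the $K$ indices of $\alpha$.

A line through $\alpha$ gains at least one more unit of priority than any other parallel line in its slice. So if it is new for $h$, it is essential for $h^\alpha$. The map $h\mapsto h^\alpha$ is injective and multiplies probabilities by $2^{-K}$. Therefore
$$\mathbb P[\alpha\text{ is free}]\le2^K\,\mathbb P[\alpha\text{ is essential}].$$
In the same way, a line is new with at most $2^K$ times the probability that it is essential. The expected numbers of free entries and of new lines are thus at most $Cs$. Also, $\mathbb P[\max h\ge H]\le Kd2^{-H}$. By Markov's inequality, some $h$ has $\max h\le C\ell$, at most $Cs$ free entries and at most $Cs$ new lines. Fix one such $h$ for each tensor.

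*Step 3: Types.* For a slice $\mathbf M$ and integers $0\le j,j'\le C\ell$, consider the block formed by the rows of priority above $j$ and the columns of priority above $j'$. By downward induction on priority, its row space is spanned by its new rows and its column space by its new columns. So there are sets $I$ of new rows and $I'$ of new columns in the block such that $\mathbf M_{II'}$ is nonsingular and has the rank of the block.

The *type* of the tensor records $h$, the set of new lines, and such a pair $(I,I')$ for every slice and every $(j,j')$. The number of types is at most
$$(C\ell)^{Kd}\,(2KD+1)^{Cs}\,2^{Cs\ell^2}\le\exp(Cs\ell^2).$$
The type determines which entries are free.

A non-free entry occupies a position $(i,c)$ in some slice where neither its row nor its column is new. Let $j,j'$ be their priorities. Bordering the corresponding block with this row and column does not increase its rank, so
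$$\mathbf M_{ic}=\mathbf M_{iI'}\mathbf M_{II'}^{-1}\mathbf M_{Ic}, \tag{A.4}$$
with value zero if $I$ is empty. Every entry on the right has strictly higher priority than the entry on the left.

*Step 4: Rational parametrization.* Fix a type, and let $\mathbf y\in\mathbb C^{s'}$ list the free entries, where $s'\le Cs\wedge D$. We claim that there are polynomials $g$ and $f_\alpha$ of degree at most $\delta=D^{C\ell}$ such that every tensor of this type has $g(\mathbf y)\ne0$ and $\mathcal W_\alpha=f_\alpha(\mathbf y)/g(\mathbf y)$.

Start with the free entries and $g=1$, and treat the priorities in decreasing order. Suppose the entries obtained so far have a common denominator $g$, with all degrees at most $\delta'$. By Cramer's rule, (A.4) writes an entry of the next priority as $u_\alpha/(gw_\alpha)$. Here $\deg w_\alpha\le|I|\delta'$, $\deg u_\alpha\le(|I|+1)\delta'$ and $w_\alpha(\mathbf y)\neq0$. As $|I|\le\sqrt D$, passing to the denominator $g\prod_\alpha w_\alpha$ keeps all degrees at most $D^2\delta'$. There are at most $C\ell$ priorities, which proves the claim.

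*Step 5: Packing.* General covering bounds for rational images are given in [22]. We use instead the trace bound for the rank of a nearly diagonal matrix (cf. [1]). Let $\mathcal W^1,\dots,\mathcal W^n$ have the same type and pairwise distances greater than $1/D$. With $t=\lceil C_2D^5\rceil$, put
$$\mathbf Q_{\mu\nu}=\Big(1-\frac{\|\mathcal W^\mu-\mathcal W^\nu\|_{\rm F}^2}{4D}\Big)^t .$$
After row $\mu$ is multiplied by $|g(\mathbf y^\mu)|^{2t}$, each column lists the values of a polynomial in $(\mathbf y,\bar{\mathbf y})$ of degree at most $t\delta$ in each variable. Hence $\operatorname{rank}\mathbf Q\le n_0:=(t\delta+1)^{2s'}$. The diagonal entries of $\mathbf Q$ equal one, and the others lie in $[0,e^{-t/(4D^3)}]$. Therefore
$$n^2=(\operatorname{tr}\mathbf Q)^2\le n_0\|\mathbf Q\|_{\rm F}^2\le n_0\big(n+n^2e^{-t/(2D^3)}\big).$$
Since $s'\le D$, we have $n_0e^{-t/(2D^3)}\le1/2$ for $C_2$ large. Thus $n\le2n_0\le\exp(Cs\ell^2)$. The union of maximal separated sets, one for each type, is the required net. $\square$

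*Proof of Theorem 5.7.* For $\Delta=\mathcal L-\mathcal L^*$, the squared loss at $\mathcal L$ minus that at $\mathcal L^*$ is
$$H(\Delta)=\sum_\alpha\mathcal B_\alpha(\Delta_\alpha^2-2\sigma\mathcal E_\alpha\Delta_\alpha).$$
We have $|\Delta_\alpha|\le2$, and $\mathbb Ee^{x\mathcal E_\alpha}\le e^{Cx^2}$ for $|x|\le c$. So for a small constant $\lambda>0$,
$$\mathbb Ee^{-\lambda H(\Delta)}\le\prod_\alpha\big(1-\lambda p\Delta_\alpha^2/2\big)\le e^{-\lambda p\|\Delta\|_{\rm F}^2/2}.$$
There are at most $D^3$ admissible pairs, and $\Psi\ge\ell$ for each. Apply Markov's inequality and a union bound over the nets of Lemma 5.6. With probability at least $1-D^{-2}$,
$$H(\Delta)\ge\tfrac p2\|\Delta\|_{\rm F}^2-C\Psi(\mathbf r',\bar{\mathbf r}') \tag{A.5}$$
for every admissible $(\mathbf r',\bar{\mathbf r}')$ and every point of its net.

The event $\|\mathcal E\|_\infty\le C\ell$ has probability at least $1-D^{-2}$. On it, moving $\Delta$ by at most $1/D$ changes each side of (A.5) by at most a constant. So (A.5) holds on each whole class, with a larger $C$ that does not depend on $C_0$. If $C_0\ge C$, comparing the minimizer of (3.3) with $\mathcal L^*$ gives
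$$\tfrac p2\|\check{\mathcal L}-\mathcal L^*\|_{\rm F}^2\le C_0\Psi(\mathbf r,\bar{\mathbf r}).\qquad\square$$

## B Proofs of the Results in Sec. 6

To obtain real tensors, we use the orthonormal Hartley basis
$$d^{-1/2}\big(\cos(2\pi\nu x/d)+\sin(2\pi\nu x/d)\big),\qquad\nu\in\mathbb Z_d .$$
Its $K$-fold tensor products $\mathcal H_\nu$, $\nu\in\mathbb Z_d^K$, satisfy $\|\mathcal H_\nu\|_\infty^2\le2^K/D$.

Let $\mathcal L=\sum_\nu\mathcal W_\nu\mathcal H_\nu$. Up to orthogonal changes of basis, $\mathbf L_{k,\omega}$ is a linear combination of the slices $\nu_{k+1}=\pm\omega$ of $\mathcal W_{[k]}$. So the tubal rank of $\mathcal L$ is at most twice the largest rank of these slices, and its average rank is at most twice their mean rank.

*Proof of Theorem 6.1.* We first choose $S\subseteq\mathbb Z_d^K$ with $|S|\ge cs$ such that every $\mathcal W$ supported on $S$ gives the required ranks.

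- For $\mathbb L_{\rm t}$, take $\lfloor d/u\rfloor$ disjoint diagonal blocks of side $u=\lfloor r/2\rfloor$. Each slice has rank at most $u$.
- For $\mathbb L_{\rm a}$ with $K\ge4$, take one block of side $\lfloor\sqrt{rd/2}\rfloor$. For $K=3$, take a block of size $d\times d\times\lfloor r/2\rfloor$. In both cases the slice ranks in each orientation sum to at most $rd/2$.

We now use Assouad's argument. Let $\mathcal L^*=\mu\sum_{\nu\in S}\varepsilon_\nu\mathcal H_\nu$ with independent uniform signs $\varepsilon_\nu$, where
$$\mu^2=\min\Big\{\frac{\sigma^2}{4p},\frac{c_1a^2D}{|S|\ell}\Big\}.$$
For $c_1$ small, Hoeffding's inequality gives $\mathbb P[\|\mathcal L^*\|_\infty>a]\le1/100$.

Two sign vectors that differ in one place give data laws with Kullback–Leibler divergence $2p\mu^2/\sigma^2\le1/2$. By Pinsker's inequality, the sign of $\langle\mathcal F,\mathcal H_\nu\rangle$ differs from $\varepsilon_\nu$ with probability at least $1/4$. Hence at least $|S|/8$ signs are wrong with probability at least $1/7$, and in that case $\|\mathcal F-\mathcal L^*\|_{\rm F}^2\ge\mu^2|S|/8$. Since $1/7-1/100>1/8$, the theorem follows. $\square$

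For Theorem 6.2 we need a version of the cumulant bound of Schramm and Wein [14, Theorem 2.7], whose short proof we include. Write $\kappa$ for the joint cumulant, and put
$$\Gamma_j=\sum_{\alpha_0,\dots,\alpha_j}\kappa(\mathcal L^*_{\alpha_0},\dots,\mathcal L^*_{\alpha_j})^2 .$$

**Lemma B.1.** *In the sign model, if $\|\mathcal L^*\|_\infty\le1/2$ almost surely, then every estimator of degree $t$ satisfies*
$$\mathbb E\|\mathcal F-\mathcal L^*\|_{\rm F}^2\ge\mathbb E\|\mathcal L^*\|_{\rm F}^2-\sum_{j=0}^t(2p)^j\Gamma_j .$$

*Proof.* Fix $\mathcal B$ and an entry $x=\mathcal L^*_{\alpha_0}$. Its estimate $f$ may be taken multilinear in the observed signs. Put $m_S=\mathbb E\,\partial_Sf(\mathcal L^*)$ and $\kappa_S=\kappa(x,(\mathcal L^*_\alpha)_{\alpha\in S})$, where $S$ ranges over sets of at most $t$ observed entries. The moment–cumulant formula gives
$$\mathbb E[xf]=\mathbb E[xf(\mathcal L^*)]=\sum_S\kappa_Sm_S .$$

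Let the $U_\alpha$ be independent of each other and of $\mathcal L^*$, taking the values $1,-1,0$ with probabilities $\frac14,\frac14,\frac12$. Realize the observed sign as $U_\alpha$ if $U_\alpha\ne0$, and otherwise as a sign with mean $2\mathcal L^*_\alpha$. Given $U$ and $\mathcal L^*$, its mean is $\mathcal L^*_\alpha+U_\alpha+(1-2U_\alpha^2)\mathcal L^*_\alpha$.

The variables $1$, $U_\alpha$ and $1-2U_\alpha^2$ are orthogonal. In the resulting product basis, the coefficient of $\prod_{\alpha\in S}U_\alpha$ in $\mathbb E[f\mid U]$ is $m_S$. Jensen's and Bessel's inequalities give $\mathbb Ef^2\ge\sum_S2^{-|S|}m_S^2$. Completing squares,
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_S2^{|S|}\kappa_S^2 .$$
A given set $S$ is observed with probability $p^{|S|}$. Average over $\mathcal B$ and sum over $\alpha_0$. $\square$

*Proof of Theorem 6.2.* Put $u=\lfloor r/2\rfloor$, $M=\lceil\sqrt d\rceil$, $w=\lceil C_1t\ell\rceil$ and $Q=(C_2w)^{2K+4}$, with $C_1,C_2$ large. Define
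$$\chi=\min\{1,rd^{(K+1)/2}/N\},\qquad\epsilon^2=\chi/Q,\qquad\mu^2=\epsilon^2M^{K-1}/u .$$
Using $r\le3u$, $u\le d$ and $K\ge3$, we obtain
$$p\mu^2\le C/Q,\qquad u^2\mu^2d\le C\epsilon^2D. \tag{B.1}$$

*Step 1: The prior.* Give each vertex $(k,i)\in[K]\times\mathbb Z_d$ an independent uniform color in $[M]$ and an independent uniform sign. Regard $\nu$ as a hyperedge with the $K$ vertices $(k,\nu_k)$. Let $\mathcal W_\nu$ be the product of their signs if they all have the same color, and zero otherwise. Every slice of $\mathcal W$ has rank at most one. With independent copies $\mathcal W^1,\dots,\mathcal W^u$, set
$$\mathcal L^*=\mu\sum_{l=1}^u\sum_\nu\mathcal W^l_\nu\mathcal H_\nu .$$
All tubal ranks are at most $2u\le r$. The entries are centered and have variance $\mu^2uM^{1-K}=\epsilon^2$.

*Step 2: Cumulants.* The calculation follows those for block models in [8, 14]. The cumulant $\kappa(\mathcal W_{\nu_0},\dots,\mathcal W_{\nu_j})$ vanishes unless the hypergraph with edges $\nu_0,\dots,\nu_j$ is connected. Suppose it is connected and has $v$ vertices, and use
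$$\kappa=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\mathbb E\prod_{i\in P}\mathcal W_{\nu_i}, \tag{B.2}$$
where $\pi$ ranges over the partitions of $\{0,\dots,j\}$. If the edges in $P$ cover $v_P$ vertices in $c_P$ components, their moment has modulus at most $M^{-(v_P-c_P)}$. Connectedness gives $\sum_P(v_P-c_P)\ge v-1$. Hence $|\kappa|\le(j+1)^{j+1}M^{1-v}$.

There are at most $(j+1)^{K(j+1)}$ patterns of coincidences among the vertices. A pattern with $v$ vertices has at most $d^v$ realizations, and $d^vM^{2-2v}\le d$. Cumulants add over independent copies, and $\Gamma_j$ is invariant under orthogonal changes of basis. So $\Gamma_0=0$ and, for $1\le j\le t$,
$$\Gamma_j\le u^2\mu^{2j+2}d\,(j+1)^{(K+2)(j+1)}\le u^2\mu^2d\,\big(\mu^2(t+1)^{2K+4}\big)^j .$$
By (B.1), for $C_2$ large,
$$\sum_{j=0}^t(2p)^j\Gamma_j\le\epsilon^2D/100. \tag{B.3}$$

*Step 3: Size of the entries.* Given the colors, $\mathcal L^*_\alpha$ is a polynomial of degree $K$ in the signs. Its conditional second moment is at most
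$$V=\frac{2^K\mu^2}{D}\sum_{l=1}^u\sum_{c=1}^M\prod_kn_{l,k,c},$$
where $n_{l,k,c}$ counts the vertices of mode $k$ that have color $c$ in copy $l$. These counts are binomial with mean $d/M\ge1$ and are independent over $k$.

A binomial variable $n$ satisfies $\mathbb En^w\le\mathbb En\cdot\mathbb E(1+n)^{w-1}$, so $\|n\|_{L^w}\le\mathbb En+w$ by induction. It follows that $\|V\|_{L^w}\le(4w)^K\epsilon^2$. Hypercontractivity [11, Theorem 9.21] bounds the $L^{2w}$ norm of a degree-$K$ polynomial in uniform signs by $(2w-1)^{K/2}$ times its $L^2$ norm. Hence $\|\mathcal L^*_\alpha\|_{L^{2w}}^2\le(8w^2)^K\epsilon^2$. For $C_2$ large, Markov's inequality gives
$$\beta:=\mathbb P\big[\|\mathcal L^*\|_\infty>\sqrt\chi/2\big]\le De^{-2w}.$$

*Step 4: Conditioning.* The final prior is the law of $\mathcal L^*$ conditioned on $\|\mathcal L^*\|_\infty\le\sqrt\chi/2$. It is supported on $\mathbb L_{\rm t}$. On its support $|\mathcal E_\alpha|\le2$ and
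$$|\mathbb E\mathcal E_\alpha^2-1|=(\mathcal L^*_\alpha)^2\le\chi\le p^{-1}d^{-(K-3)/2},$$
so Assumption 3.2 holds with $\varrho=3$.

Before conditioning, $\|\mathcal L^*\|_\infty\le\|\mathcal L^*\|_{\rm F}\le\mu u\sqrt D\le\epsilon D$ always holds. Conditioning therefore changes a moment of order $i$ by at most $2\beta(\epsilon D)^i$. By the partition formula (B.2), it changes a cumulant of order at most $t+1$ by at most $\epsilon\beta D^{6t}$.

For $C_1$ large we have $\beta\le D^{-20t}$. By (B.3), the conditioned prior then satisfies
$$\sum_{j=0}^t(2p)^j\Gamma_j\le\epsilon^2D/10,\qquad\mathbb E\|\mathcal L^*\|_{\rm F}^2\ge0.9\,\epsilon^2D .$$
Lemma B.1 gives $\mathbb E\|\mathcal F-\mathcal L^*\|_{\rm F}^2/D\ge0.8\,\chi/Q$, which is the claim. $\square$
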